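# FORAGE: The Value of Adaptive Sampling in Nonconvex Nested Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a nonconvex average of $N=nm$ functions arranged in $n$ groups of size $m$. Methods such as PAGE and SILAGE decide which components to evaluate without looking at the gradients they receive. We ask what this costs, for every within-group similarity assumption given by a monotone norm that ignores how groups and samples are numbered. If the indices are fixed one epoch in advance, we determine the oracle complexity up to universal constants: it is governed by the root-mean-square constant used by SILAGE. If the indices may react to the gradients, it is governed by two smaller quantities, the mean of the group standard deviations and the size of the largest residual in each group. We propose FORAGE, which attains the second rate, and prove a lower bound that matches it up to a polylogarithm of the speedup. Adaptivity gains only a constant factor on flat sums. On double sums it gains up to $\sqrt{\min\{n,m\}}$, and this is attained up to logarithms. No other transitive symmetry, including deeper nesting, allows a gain of order larger than $N^{1/4}$.

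## 1 Introduction

### 1.1 Sampling from a double sum

We study
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\frac1m\sum_{j=1}^m f_{i,j}(x),\qquad N:=nm,\tag{1}$$
and count the component evaluations needed to reach $\|\nabla f(x)\|^2\le\epsilon$.

For $m\ge n$, the SILAGE method of Sokolov, Condat and Richtárik [13] needs $O(N+(nL+\sqrt N\delta_2)\Delta_0/\epsilon)$ evaluations. Here $L$ is the smoothness of $f$ and $\Delta_0$ is the initial gap. The constant $\delta_2$ is the *root mean square*, over groups, of the standard deviation of gradient differences within a group.

Stratified sampling suggests a smaller constant. If samples are allocated in proportion to the standard deviations, their *mean* replaces their root mean square [9]. The difference is large when few groups are noisy at a time:

- **Separated silos.** In mode seeking with a compactly supported kernel, only the silos near the iterate have curvature.
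- **Saturating losses.** Under a redescending loss, a silo whose residuals are all large has no curvature.

In both cases the noisy groups are unknown, and they change as the iterate moves. The algorithm must pay to find them and may fail to notice them. This leads to our question:

> How much can be gained on (1) by letting the observed gradients decide which components are evaluated next?

### 1.2 Related work and contributions

SARAH [10], SPIDER [6], PAGE [8], SILVER [11] and SILAGE [13] draw indices independently of the oracle's replies. So do the importance and stratified versions of PAGE in [14]. Stratified SGD appears in [17], and sampling distributions are learned online in [3, 16]. Dorn [5] studies residuals supported on an unknown sparse set of components, which the algorithm discovers. In our setting there need be no fixed distribution or support to learn. On the classical convex classes, lower bounds for oblivious methods [2] essentially persist for arbitrary methods [15].

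The closest precedent is outside optimization. Heinrich [7] proved that adaptivity gives a polynomial gain for computing *one scalar mean* over a mixed-norm ball $L_p(L_u)$ with $p<2<u$. His gap reaches the fourth root of the budget, up to logarithms. The idea of a pilot sample followed by reallocation, and the extremal patterns for mixed norms, are in his paper. We treat all relabeling-invariant monotone norms, and the mean must be tracked along a path that depends on our own errors.

Our contributions are:

- **A faster method.** FORAGE (*Finite-sum Optimization with ReAllocated Gradient Estimates*) replaces $\sqrt N\delta_2$ by a quantity of no larger order that can be polynomially smaller. It needs no assumption beyond those of SILAGE (Theorem 1).
- **Two complexities for every nested similarity.** We determine the oblivious complexity up to constants, and the adaptive complexity up to a polylogarithm of the speedup (Theorem 2).
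- **A criterion for when adaptivity helps.** It gives no gain on flat sums and up to $\sqrt{\min\{n,m\}}$ on nested ones (Corollary 2).
- **Extremality of the double sum.** The gain is $O(N^{1/4})$ under every transitive symmetry (Theorem 3).

FORAGE uses the nested reference points of SNVRG [18]. The lower bound uses the chain and radial map of [4], a gate that confines noise to the front of the chain as in [1], and hidden sign vectors with stage counting as in Peng, Tang and Jia [12]. We add a freshly relabeled weight profile at each link and identify the profiles that remain hard under adaptive search.

**Table 1.** Coefficient of $\Delta_0/\epsilon$ due to within-group similarity. The constants are defined in Section 2. The last column uses the mixed norm (4) with $(p,u)=(1,\infty)$ and $n=m$.

| Method or bound | Coefficient | Example |
|---|---|---|
| SILAGE [13] | $R=\sqrt N\delta_2$ | $N^{3/4}\delta$ |
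| Every oblivious method (**new**) | $\Omega(R)$ | $\Omega(N^{3/4}\delta)$ |
| FORAGE (**new**) | $\Gamma\log^{3/2}(eR/\Gamma)$ | $\widetilde O(N^{1/2}\delta)$ |
| Every method (**new**) | $\Omega(\Gamma)$ | $\Omega(N^{1/2}\delta)$ |

**Terminology.** A query $(i,j,x)$ returns $f_{i,j}(x)$ and $\nabla f_{i,j}(x)$. An *adaptive* algorithm is any randomized algorithm. An *epoch* is a block of $N$ consecutive queries. An algorithm is *oblivious* if it fixes the indices of each epoch when that epoch starts. It may use all earlier replies to do so, and its query points are unrestricted. Thus a method that retunes its sampling distribution once per epoch still counts as oblivious. The symbols $\lesssim$, $\asymp$ and $C$ involve only universal constants.

## 2 Assumptions

All components are differentiable. The first three assumptions are those of [13].

**Assumption 1 (Initial gap).** $f(x^0)-\inf f\le\Delta_0$.

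**Assumption 2 (Smoothness of the average).** $\nabla f$ is $L$-Lipschitz, with $L>0$.

**Assumption 3 (Across-group similarity).** For some $\delta_1\in[0,\infty]$ and all $x\ne y$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)-\nabla f_i(y)+\nabla f(y)\|^2\le\delta_1^2\|x-y\|^2.$$

The value $\delta_1=\infty$ imposes nothing. These constants enter our bounds through
$$H:=\min\{L+\sqrt n\,\delta_1,\ nL\}.$$

Variation within groups is recorded by the *residual array* $W(x,y)\in\mathbb R^{n\times m}$:
$$W_{ij}(x,y):=\frac{\|\nabla f_{i,j}(x)-\nabla f_i(x)-\nabla f_{i,j}(y)+\nabla f_i(y)\|}{\|x-y\|}.$$
For an array $w$ with rows $w_i$ and for $q\in[2,\infty]$, let
$$\mathsf R(w):=\Big(\sum_i\|w_i\|_2^2\Big)^{1/2},\qquad \mathsf M(w):=\frac1{\sqrt n}\sum_i\|w_i\|_2,\qquad \mathsf S_q(w):=\Big(\sum_i\|w_i\|_q^2\Big)^{1/2}.$$
Write $R,M,S_q$ for their suprema over all $W(x,y)$, and put $S:=S_\infty$.

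Then $R=\sqrt N\delta_2$. The constant $M$ is the same quantity with the mean of the group standard deviations in place of their root mean square. The constant $S$ sees only the largest residual in each group. Elementary norm comparisons and Hölder's inequality give
$$\max\{M,S\}\le R\le\min\{\sqrt n\,M,\sqrt m\,S\},\qquad S\le S_q\le S^{1-2/q}R^{2/q}.\tag{2}$$
We set
$$\Gamma:=\max\{M,S\},\qquad G:=R/\Gamma,\tag{3}$$
with $G:=1$ if $R=0$.

A *relabeling* of an array permutes its rows and, separately in each row, the entries. A norm is *monotone* if it is nondecreasing in the absolute value of each entry. A *nested gauge* is a monotone norm $\|\cdot\|_X$ that is invariant under relabelings.

**Assumption 4 (Within-group similarity in a gauge).** $\|W(x,y)\|_X\le1$ for all $x\ne y$.

We write $R_X,M_X,S_X$ for the maxima of $\mathsf R,\mathsf M,\mathsf S_\infty$ on the unit ball of $X$, and define $\Gamma_X,G_X$ by (3). The basic examples are the mixed norms
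$$\|w\|_X=\frac1\delta\Big(\frac1n\sum_i\Big(\frac1m\sum_j|w_{ij}|^u\Big)^{p/u}\Big)^{1/p},\qquad 1\le p,u\le\infty.\tag{4}$$
The choice $p=u=2$ is the assumption of SILAGE. The choice $(p,u)=(1,\infty)$ bounds the largest residual of a group, on average over groups.

## 3 FORAGE Algorithm and Convergence Results

The building block estimates $\nabla f(x)-\nabla f(y)$. Write $D_{i,j}:=\nabla f_{i,j}(x)-\nabla f_{i,j}(y)$.

> **Algorithm 1.** $\mathrm{Pilot}(x,y,k)$
>
> 1. In each group $i$, draw $k$ independent uniform pairs $(j,j')\in[m]^2$. Let $\hat\sigma_i^2$ be the average of $\frac12\|D_{i,j}-D_{i,j'}\|^2$.
> 2. Set $b_i:=k+\lfloor nk\hat\sigma_i/\sum_l\hat\sigma_l\rfloor$, with $0/0:=0$.
> 3. In each group $i$, average $D_{i,j}$ over $b_i$ fresh independent uniform indices. Return the mean of these $n$ averages.

A small pilot can miss a group whose variance comes from a few samples. FORAGE therefore re-estimates each part of the path at every dyadic time scale, using larger pilots for longer segments.

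The method has two modes, each with a base period $P$ and a one-step increment $d^t$.

- **Single mode:** $P:=n$ and $\beta:=\sqrt n\delta_1$. The increment is $d^t:=\nabla f_{i,j}(x^{t+1})-\nabla f_{i,j}(x^t)$ for one uniform $(i,j)$.
- **Stratified mode:** $P:=1$ and $\beta:=0$. The increment $d^t$ averages such differences over one independent uniform sample from every group.

Fix $q\in[2,\infty)$, and let $K:=\lceil\log_2m\rceil$ and $P_r:=2^rP$. At iteration $t$, the reference times and pilot sizes are
$$t_r:=\max\{0,\ P_r(\lfloor t/P_r\rfloor-1)\},\qquad k_r:=\Big\lceil2^r\Big(2^{-(K-r)/2}+\tfrac1q\,2^{-(K-r)/(2q)}\Big)\Big\rceil.$$

> **Algorithm 2.** FORAGE (**new**)
>
> For $t=0,1,\dots$:
>
> 1. $g^t:=\nabla f(x^{t_K})+\sum_{r=0}^{K-1}\mathrm{Pilot}(x^{t_r},x^{t_{r+1}},k_r)+\sum_{s=t_0}^{t-1}d^s$.
> 2. $x^{t+1}:=x^t-\gamma g^t$, and then draw $d^t$.
>
> The level-$r$ term is computed once for each value of $\lfloor t/P_r\rfloor$ and then reused. For $r<K$ it is zero while $t_r=0$.

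The arguments of a level-$r$ term are known $P_r$ iterations before its first use. We launch its computation then and spread the work evenly over those iterations. The full gradient, which is level $K$, is handled in the same way after its initial computation at $x^0$. Each level stores $O(1)$ vectors and $O(n)$ scalars.

### 3.1 Convergence

**Theorem 1 (General convergence).** Let Assumptions 1–3 hold, and let $M,S_q$ be the constants of Section 2 or upper bounds on them. Assume that $\beta,M,S_q$ are finite, and set
$$\gamma:=\Big(L+28\,\tfrac Pn\big(\beta+M+q^{3/2}S_q\big)\Big)^{-1}.$$
Then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2\Delta_0}{\gamma T}.$$
These iterations use at most $N+63\,nT/P$ queries. After the initial pass, no iteration uses more than $63n/P+K+1$.

**Corollary 1 (Complexity).** With the better of the two modes, FORAGE reaches $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ within
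$$O\Big(N+\big(H+M+q^{3/2}S_q\big)\frac{\Delta_0}\epsilon\Big)$$
queries. For $q=2+2\ln G$, this is
$$O\Big(N+\big(H+\Gamma\log^{3/2}(eG)\big)\frac{\Delta_0}\epsilon\Big).$$
If the pilot is omitted and $b_i=k$, the method is oblivious and has complexity $O(N+(H+R)\Delta_0/\epsilon)$.

### 3.2 The two complexities of a nested gauge

Let $Q_{\rm ad}$ be the least query budget with which some algorithm returns $\|\nabla f(\hat x)\|^2\le\epsilon$ with probability at least $2/3$ on every problem satisfying Assumptions 1–4, in every dimension. Define $Q_{\rm obl}$ in the same way for oblivious algorithms.

**Theorem 2 (Oblivious and adaptive complexity).** Let $X$ be any nested gauge, let $\epsilon\le L\Delta_0/5$, and let $\delta_1\ge R_X/(m\sqrt n)$. Define
$$\Phi(z):=N+\min\{NL,\ H+z\}\frac{\Delta_0}\epsilon .$$
Then
$$Q_{\rm obl}\asymp\Phi(R_X),\qquad \Phi(\Gamma_X)\lesssim Q_{\rm ad}\lesssim\Phi\big(\Gamma_X\log^{3/2}(eG_X)\big).$$

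The condition on $\delta_1$ is used only in the lower bounds. It holds when no across-group similarity is assumed. For the gauge of SILAGE it reads $\delta_1\ge\delta_2/\sqrt m$.

### 3.3 When adaptivity helps

**Corollary 2 (Size of the gain).** Under the conditions of Theorem 2:

**(a) Every nested gauge.** We have $Q_{\rm obl}\lesssim G_XQ_{\rm ad}$ and $G_X\le\sqrt{\min\{n,m\}}$. If $L=R_X/N$, $\delta_1=\infty$ and $\epsilon\le\Gamma_X\Delta_0/(5N)$, then also
$$Q_{\rm obl}\gtrsim \frac{G_X}{\log^{3/2}(eG_X)}\,Q_{\rm ad}.$$

**(b) Flat gauges.** If $X$ is invariant under all permutations of the $N$ entries, in particular if $n=1$, then $G_X\le\sqrt2$ and $Q_{\rm obl}\asymp Q_{\rm ad}$.

**(c) Mixed norms.** For (4), with $\bar p:=\min\{p,2\}$ and $\bar u:=\min\{u,2\}$,
$$R_X=n^{1/\bar p}m^{1/\bar u}\delta,\qquad M_X=n^{1/2}m^{1/\bar u}\delta,\qquad S_X=n^{1/\bar p}m^{1/u}\delta.$$
Hence $G_X=\min\{n^{1/p-1/2},m^{1/2-1/u}\}$ if $p<2<u$, and $G_X=1$ otherwise. For finite $u$ there is no logarithmic gap:
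$$\Phi(\Gamma_X)\lesssim Q_{\rm ad}\lesssim u^{3/2}\Phi(\Gamma_X).$$

### 3.4 Comparison with closely related baselines

**Comparison with SILAGE.** Its coefficient of $\Delta_0/\epsilon$ is $nL+R$ for $m\ge n$, and $mL+m\sqrt{n-m}\,\delta_1+R$ for $n>m$. Both are $\Omega(H+R)$. Since $\log^{3/2}(eG)\lesssim G$, Corollary 1 is never worse by more than a constant factor.

**A moving active silo.** Suppose the components are twice continuously differentiable with $\|\nabla^2f_{i,j}\|\le L_{\max}$. Suppose also that at each point at most one group has a component with nonzero Hessian. Integrating Hessians along segments gives
$$H,\ S\le2L_{\max},\qquad M\le2\sqrt{m/n}\,L_{\max},\qquad R\le2\sqrt m\,L_{\max}.$$
For $n=m$, FORAGE needs $O(N+L_{\max}\log^{3/2}(eN)\Delta_0/\epsilon)$ queries. The corresponding coefficient for SILAGE is $N^{1/4}L_{\max}$.

**Comparison with importance sampling.** Sampling in proportion to known smoothness constants $L_{i,j}$ gives the coefficient $N^{-1/2}\sum_{i,j}L_{i,j}$ [14]. This uses side information and is in general incomparable with our bound. In the example above every $L_{i,j}$ can equal $L_{\max}$, and the coefficient is then $\sqrt NL_{\max}$.

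## 4 Additional Results

One may ask whether deeper hierarchies or crossed designs allow a larger gain. To cover them, regard the problem as a single group of $N$ components, so that residuals are measured from $\nabla f$, and encode the structure in the norm.

**Theorem 3 (Double sums are extremal).** Let $n=1$ and $\epsilon\le L\Delta_0/5$. Impose Assumption 4 with any monotone norm on $\mathbb R^N$ that is invariant under a transitive group of permutations. Then
$$Q_{\rm obl}\lesssim N^{1/4}Q_{\rm ad}.$$
If $N$ is a square, a two-level mixed norm attains this ratio up to $O(\log^{3/2}(eN))$, for suitable $L$ and $\epsilon$.

**Limitations.** We do not know whether the factor $\log^{3/2}(eG_X)$ is necessary for general gauges. The lower bounds use high dimension, and Theorem 2 excludes very small $\delta_1$. Unlike SILAGE, FORAGE needs an initial full pass and computes full gradients in the background. We report no experiments.

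## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.
2. Y. Arjevani, O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. *NeurIPS*, 2016.
3. Z. Borsos, A. Krause, K. Levy. Online variance reduction for stochastic optimization. arXiv:1802.04715.
4. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
5. Y. Dorn. The query complexity of unknown sparse gradient residuals. arXiv:2611.16638.
6. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
7. S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100.
8. Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
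9. J. Neyman. On the two different aspects of the representative method. *J. Roy. Statist. Soc.* 97, 1934.
10. L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
11. K. Oko, S. Akiyama, D. Wu, T. Murata, T. Suzuki. SILVER: Single-loop variance reduction and application to federated learning. *ICML*, 2024.
12. Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
13. I. Sokolov, L. Condat, P. Richtárik. SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums. arXiv:2606.15832.
14. A. Tyurin, L. Sun, K. Burlachenko, P. Richtárik. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. arXiv:2206.02275.
15. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
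16. B. Zhao, B. Lyu, M. Kolar. L-SVRG and L-Katyusha with adaptive sampling. arXiv:2201.13387.
17. P. Zhao, T. Zhang. Accelerating minibatch stochastic gradient descent using stratified sampling. arXiv:1405.3080.
18. D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## Appendix A. Auxiliary results

**Lemma 1 (Inexact descent; [8]).** If $x^+=x-\gamma g$, then
$$f(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac\gamma2\|g-\nabla f(x)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^+-x\|^2.$$

*Proof.* Use $L$-smoothness and the identity $2\langle\nabla f(x),g\rangle=\|\nabla f(x)\|^2+\|g\|^2-\|g-\nabla f(x)\|^2$. ∎

Call a nonnegative array *balanced* if its rows have equal Euclidean norms. Call it *spiked* if each row has at most one nonzero entry.

**Lemma 2 (Extremal profiles).** The unit ball of a nested gauge contains a spiked array with $\mathsf R=S_X$ and a balanced array with $\mathsf R=M_X/2$.

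*Proof.* For the first claim, take a nonnegative maximizer of $\mathsf S_\infty$ and keep only one largest entry in each row.

For the second, take a nonnegative maximizer $w$ of $\mathsf M$ and put $\mu:=\frac1n\sum_i\|w_i\|_2=M_X/\sqrt n$. Since $\sum_i\lfloor2\|w_i\|_2/\mu\rfloor\ge n$, there are integers $0\le n_i\le2\|w_i\|_2/\mu$ with sum $n$. Partition $[n]$ into sets $I_i$ of sizes $n_i$.

Erase the rows with $n_i=0$ and move every other row $w_i$ to a position in $I_i$. Then average over the row permutations that preserve each $I_i$. These operations keep the array in the unit ball. Every row in $I_i$ now equals $w_i/n_i$, which has norm at least $\mu/2$. Shrink each row to norm exactly $\mu/2$. The result has $\mathsf R=\sqrt n\mu/2=M_X/2$. ∎

**Lemma 3 (Searching a relabeled array).** Let $w\ge0$ have $\mathsf R(w)=1$, and apply a uniformly random relabeling. A player opens at most $c_0N$ cells, where $c_0:=2^{-14}$, and sees their entries. The *mass* of a cell is its squared entry. The opened mass exceeds $1/64$ with probability at most $1/4$ in each of these cases:

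1. The cells are chosen independently of the relabeling.
2. The player is adaptive and $w$ is balanced.
3. The player is adaptive and $w$ is spiked.

*Proof.* In case 1 the expected mass is at most $c_0$, and Markov's inequality applies.

In case 2, condition on the row permutation. Call the opening of a new cell *early* if at most $m/2$ cells of its row were opened before. Its entry is uniform among at least $m/2$ remaining entries of total mass at most $1/n$. Its conditional expected mass is therefore at most $2/N$. At most $2c_0n$ rows receive an opening that is not early, and their total mass is at most $2c_0$. The expected opened mass is thus at most $4c_0$, and Markov's inequality applies again.

In case 3, mark one cell in each row of $w$, choosing the nonzero cell if there is one. Let the player see marks when it opens them. The argument of case 2, with mass $1/n$ assigned to each mark, shows that the expected number of marks found is at most $4c_0n$.

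The row permutation is independent of the positions of the marks, and a row's entry is seen only when its mark is found. If the search is continued to exhaustion, the marked entries therefore appear in uniformly random order. So the first $\lfloor\alpha n\rfloor$ of them have expected mass at most $\alpha$. With $\alpha=2^{-9}$, the probability in question is at most $4c_0/\alpha+64\alpha=1/4$. ∎

## Appendix B. FORAGE: proofs for general nonconvex functions

### Key variance lemma

**Lemma 4.** $\mathrm{Pilot}(x,y,k)$ is unbiased, uses at most $8nk$ queries, and has mean squared error at most $V(k)\|x-y\|^2$, where
$$V(k):=\frac1{n^2}\left[\frac{2M^2}{mk}+\frac{16S_q^2}{k^2}\Big(\frac km\Big)^{2/q}\right].$$

*Proof.* The pilot uses $4nk$ queries, and the last step uses $2\sum_ib_i\le4nk$.

The case $x=y$ is trivial. Otherwise divide all differences by $\|x-y\|$ and put $\sigma_i^2:=\|W_i(x,y)\|_2^2/m$. Given the pilot, the output is unbiased with variance $n^{-2}\sum_i\sigma_i^2/b_i$.

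Fix $i$ with $\sigma_i>0$. Since $b_i\ge\max\{k,\,nk\hat\sigma_i/\sum_l\hat\sigma_l\}$,
$$\frac{\sigma_i^2}{b_i}\le\frac{2\sigma_i\sum_l\hat\sigma_l}{nk}+\frac{\sigma_i^2}k\,\mathbf 1\{\hat\sigma_i<\sigma_i/2\}.\tag{5}$$
We have $\mathbb E\hat\sigma_l\le\sigma_l$, because $\mathbb E\hat\sigma_l^2=\sigma_l^2$. Also $\sum_l\sigma_l\le\sqrt{n/m}\,M$. Hence the first terms in (5) have total expectation at most $2M^2/(mk)$.

For the second term, let $Y:=\frac12\|D_{i,j}-D_{i,j'}\|^2$ be one pilot observation. Minkowski's inequality gives
$$(\mathbb EY^{q/2})^{2/q}\le\mu:=2m^{-2/q}\|W_i\|_q^2 .$$
Put $\tau:=\mu k^{2/q}$ and $a:=\mathbb E\min\{Y,\tau\}$. Then
$$\sigma_i^2-a\le\mathbb E[Y\mathbf 1\{Y>\tau\}]\le\tau(\mu/\tau)^{q/2}=\tau/k.$$

We claim that
$$\sigma_i^2\Pr(\hat\sigma_i<\sigma_i/2)\le8\tau/k.\tag{6}$$
This is immediate if $\sigma_i^2\le2\tau/k$. Otherwise $a\ge\sigma_i^2/2$, so the event in (6) forces the average of the $k$ truncated observations below $a/2$. Each truncated observation has variance at most $\tau a$. Chebyshev's inequality bounds the probability by $4\tau/(ka)\le8\tau/(k\sigma_i^2)$, which proves (6).

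The second term of (5) therefore has expectation at most $16k^{-2}(k/m)^{2/q}\|W_i\|_q^2$. Summing over $i$ completes the proof. ∎

### Proof of Theorem 1

**Error decomposition.** The reference times satisfy $t_K\le\dots\le t_0\le t$ and $t-t_r<2P_r$. Both $t_r$ and $t_{r+1}$ depend only on $\lfloor t/P_r\rfloor$. The exact values of the terms in $g^t$ telescope to $\nabla f(x^t)$.

Order all Pilot calls and increments by launch time, and regard their randomness as drawn at launch. The arguments of each are determined by earlier ones, so their errors are martingale differences. The set of errors present in $g^t$ is deterministic. Their mean squares therefore add.

An increment has conditional variance at most $V_0\|x^{s+1}-x^s\|^2$. Here $V_0=\delta_1^2+R^2/N$ in single mode and $V_0=R^2/(n^2m)$ in stratified mode. Since $R^2\le mS_q^2$, both modes satisfy
$$PV_0\le(P/n)^2(\beta^2+S_q^2).$$

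Let $h_s:=\mathbb E\|x^{s+1}-x^s\|^2$, with $h_s:=0$ for $s<0$. By Cauchy–Schwarz,
$$\mathbb E\|x^{t_r}-x^{t_{r+1}}\|^2\le4P_r\sum_{s=t-4P_r}^{t-1}h_s .$$
Summing over $t$ and using Lemma 4 gives
$$\sum_{t<T}\mathbb E\|g^t-\nabla f(x^t)\|^2\le A\sum_{s<T}h_s,\qquad A:=2PV_0+16P^2\sum_{r<K}4^rV(k_r).\tag{7}$$

**Summing the levels.** Write $\ell=K-r\ge1$, so that $2^r\le2m\,2^{-\ell}$. Since $k_r\ge2^{r-\ell/2}$,
$$\sum_{r<K}4^r\frac{2M^2}{mk_r}\le4M^2\sum_{\ell\ge1}2^{-\ell/2}\le10M^2.$$
Also $k_r\ge\theta2^r$ with $\theta:=q^{-1}2^{-\ell/(2q)}\le1$. The function $k\mapsto k^{-2+2/q}$ is decreasing, so
$$\frac{4^r}{k_r^2}\Big(\frac{k_r}m\Big)^{2/q}\le\theta^{-2}\Big(\frac{2^r}m\Big)^{2/q}\le2q^2\,2^{-\ell/q}.$$
As $\sum_{\ell\ge1}2^{-\ell/q}\le q/\ln2$, we obtain
$$n^2\sum_{r<K}4^rV(k_r)\le10M^2+47q^3S_q^2.$$
Hence $\sqrt A\le28(P/n)(\beta+M+q^{3/2}S_q)$, and the stepsize satisfies $\gamma^2A+\gamma L\le1$. Sum Lemma 1 over $t<T$ and insert (7). The coefficient of $\sum_sh_s$ is nonpositive, which proves the convergence bound.

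**Cost.** Level $r$ is launched at iterations $P_r,2P_r,\dots$, and $\sum_{r<K}k_r2^{-r}\le2.5+3+2$. Per iteration, the Pilot calls therefore cost at most $60n/P$ on average. The full gradients cost $N/P_K\le n/P$, and the increment costs $2n/P$. Rounding each level's share upward adds at most $K+1$ queries to any one iteration. ∎

### Proof of Corollary 1

Take $T=\lceil2\Delta_0/(\gamma\epsilon)\rceil$ and return a uniformly chosen iterate. The smaller value of $(n/P)L+\beta$ over the two modes is $H$.

For $q=2+2\ln G$, (2) gives $S_q\le\Gamma G^{2/q}\le e\Gamma$.

Without the pilot, the variance factor is $R^2/(n^2mk)$. The proof of Theorem 1 then applies with $q=2$ and $M=S_q=R$. ∎

## Appendix C. Lower bounds

Throughout this appendix $x^0=0$, and $\ell=(i,j)$ denotes a cell.

**Lemma 5 (One pass is necessary).** If $\epsilon\le L\Delta_0/5$, every algorithm needs more than $N/2$ queries, even when all similarity constants vanish.

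*Proof.* On $\mathbb R^N$, let $f_\ell(x):=\frac L2\|x\|^2-3\sqrt{N\epsilon}\,s_\ell x_\ell$ with independent uniform signs $s_\ell$. The gap is $9\epsilon/(2L)\le\Delta_0$.

After at most $N/2$ queries, at least $N/2$ signs are unseen. With probability at least $1/2$, at least half of these satisfy $s_\ell\hat x_\ell\le0$. Each such coordinate contributes at least $9\epsilon/N$ to $\|\nabla f(\hat x)\|^2$, so the total exceeds $\epsilon$. ∎

**Proposition 1 (From a profile to a hard problem).** Let $w\in\mathbb R_+^{n\times m}$ have $\mathsf R(w)=1$. Let $\Lambda>0$, and suppose $J:=\lfloor\Lambda\Delta_0/(2048\epsilon)\rfloor\ge1$. There is a distribution of problems (1) with the following properties.

1. The gap is at most $\Delta_0$, and $f$ is $C\Lambda$-smooth.
2. Assumption 3 holds with the constant $C\Lambda\sqrt{n-1}$.
3. Every $W(x,y)$ is entrywise at most $CN\Lambda$ times a convex combination of relabelings of $w$. The same holds for residuals measured from $\nabla f$ instead of $\nabla f_i$.
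4. Every oblivious algorithm with at most $c_0NJ/4$ queries fails with probability greater than $1/3$. If $w$ is balanced or spiked, this holds for every algorithm.

*Proof.* We first build an unscaled problem.

**Step 1: construction.** Write $x=(x_1,\dots,x_J)$ with $x_t\in\mathbb R^{NB}$, where $B$ is chosen in Step 5. Split $\mathbb R^{NB}$ into one block of dimension $B$ for each cell.

For each link $t$, let $w^t$ be a uniform relabeling of $w$. Let $z^t_\ell$ be supported on block $\ell$, with uniform entries $\pm B^{-1/2}$. All these choices are independent. Put
$$a^t_\ell:=Nw^t_\ell z^t_\ell,\qquad v^t:=\frac1N\sum_\ell a^t_\ell,\qquad \phi(u):=\frac u{\sqrt{1+\|u\|^2}},\qquad y_t:=\langle v^t,\phi(x_t)\rangle,$$
and $y_0:=1$. Each $v^t$ is a unit vector, so $|y_t|<1$ for $t\ge1$.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,3/8]$ and $1$ on $[1/2,\infty)$. Define
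$$U_t:=\sum_{s\ge t}\psi(y_s+\tfrac18)^2,\qquad \chi_t:=\psi(y_{t-1})\big(1-\psi(U_t)\big),$$
$$F:=\frac18\|x\|^2-\sum_{t=1}^J\psi(y_{t-1})(1+y_t),\qquad F_\ell:=F-\sum_{t=1}^J\chi_t\,\langle a^t_\ell-v^t,\phi(x_t)\rangle.$$
The $F_\ell$ average to $F$. Since $F(0)\le0$ and $F\ge-2J$, the gap is at most $2J$.

**Step 2: smoothness and similarity.** The function $\langle a,\phi(\cdot)\rangle$ has value, gradient and Hessian bounded by $6\|a\|$. Each term of the chain in $F$ involves at most two of the $x_t$, and each $x_t$ occurs in at most two terms. Hence $\|\nabla^2F\|\le C$.

The gate $\chi_t$ vanishes outside the closed set
$$E_t:=\{y_{t-1}\ge3/8,\ U_t\le1/2\}.$$
These sets are disjoint: if $t<t'$ and $y_{t'-1}\ge3/8$, then $U_t\ge1$.

On $E_t$ we have $\|\nabla U_t\|^2\le CU_t\le C$, and $\nabla^2U_t$ is block diagonal with bounded blocks. Therefore, for every vector $a$,
$$\big\|\nabla^2[\chi_t\langle a,\phi(x_t)\rangle]\big\|\le C\|a\|\,\mathbf 1_{E_t}(x).\tag{8}$$

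Let $a^t_i:=\frac1m\sum_ja^t_{i,j}$. Orthogonality of the blocks gives $\|a^t_i\|^2=n^2\|w^t_i\|_2^2$, so
$$\frac1n\sum_i\|a^t_i-v^t\|^2=n-1.$$
Integrating (8) along a segment and applying Jensen's inequality proves the unscaled form of property 2.

For property 3, use $\|v^t\|=1\le\sum_\ell w^t_\ell$ to get
$$\|a^t_{i,j}-a^t_i\|\le N\Big(w^t_{ij}+\frac1m\sum_{j'}w^t_{ij'}\Big),\qquad \|a^t_\ell-v^t\|\le N\Big(w^t_\ell+\frac1N\sum_{\ell'}w^t_{\ell'}\Big).$$
Each right-hand array is $2N$ times a convex combination of relabelings of $w$. At any point at most one link is active in (8), and it is the same link for all cells. Integrating along a segment proves the unscaled form of property 3.

**Step 3: an unfinished chain has a large gradient.** Suppose $y_J<1/2$, and let $t$ be the first index with $y:=y_t<1/2$. Put $s:=\sqrt{1+\|x_t\|^2}$ and $\xi:=\phi(x_t)$. Then
$$\nabla_{x_t}F=\frac s4\,\xi-\frac cs\,(v^t-y\xi),\qquad c:=1+\psi'(y_t)(1+y_{t+1})\ge1,$$
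where the last term of $c$ is absent if $t=J$. Since $\|\xi\|^2=1-s^{-2}$,
$$-\langle\nabla_{x_t}F,\ v^t-\xi\rangle=\frac cs\Big(1-y^2-\frac y{s^2}\Big)+\frac14\Big(s(1-y)-\frac1s\Big).$$
If $0\le y<1/2$, this is at least $\frac1{4s}+\frac s8-\frac1{4s}\ge\frac18$. If $y<0$, then $1-y^2\ge s^{-2}$, so it is at least $s^{-3}+\frac14(s-s^{-1})\ge\frac18$. As $\|v^t-\xi\|\le2$, we conclude that $\|\nabla F\|\ge1/16$.

**Step 4: what a reply reveals.** On the open set
$$O_t:=\{y_s<1/4\text{ for all }s\ge t\},$$
all terms of $F_\ell$ with index above $t$ vanish. So do all summands with index at least $t$ in every $U_s$. In particular $\chi_t=\psi(y_{t-1})$, and the two terms with index $t$ add up to
$$-\psi(y_{t-1})\big(1+\langle a^t_\ell,\phi(x_t)\rangle\big).$$
Let $F^{[t]}_\ell$ be the function defined everywhere by the resulting formula. It agrees with $F_\ell$ on $O_t$, and it depends only on the links before $t$ and on $a^t_\ell$.

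Run an algorithm with budget $Q\le c_0NJ/4$ against a simulated oracle with stages $t=1,\dots,J$. Stage $t$ answers with $F^{[t]}_\ell$. It is complete once the distinct cells queried during that stage have $w^t$-mass above $1/64$. The simulation stops if stage $J$ is completed.

**Step 5: the simulation is faithful.** Consider a query or output chosen during stage $t$. Condition on the algorithm's randomness, all relabelings, the signs of the earlier links, and the signs of link $t$ in the cells already queried in this stage. The point is then determined, and all other signs are still independent and uniform.

The queried cells contribute at most $1/8$ to $y_t$, by Cauchy–Schwarz. The rest of $y_t$, and each $y_s$ with $s>t$, is a Rademacher sum whose squared coefficients total at most $1/B$. By Hoeffding's inequality, each such sum reaches $1/8$ with probability at most $e^{-B/128}$.

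Choose $B$ so that $(c_0NJ+1)Je^{-B/128}\le1/12$. With probability at least $11/12$, every point chosen in a stage $t$ lies in $O_t$. On this event the real and simulated runs coincide until the simulation stops.

**Step 6: counting stages.** Call a completed stage *cheap* if it used at most $c_0N$ queries, all within one epoch.

Condition on the algorithm's randomness, all signs, and the links before $t$. The replies in stage $t$ reveal only the queried entries of $w^t$. For an oblivious algorithm, the indices in the epoch containing the stage's first query are fixed before any reply depends on $w^t$. Under either hypothesis of property 4, Lemma 3 thus shows that stage $t$ is cheap with probability at most $1/4$.

By Markov's inequality, fewer than $J/2$ stages are cheap with probability at least $1/2$. Every other completed stage uses more than $c_0N$ queries or crosses an epoch boundary. There are at most $Q/(c_0N)+Q/N\le J/2$ such stages.

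Hence, with probability at least $1/2-1/12>1/3$, the simulation is faithful and stage $J$ is not completed. The real output then has $y_J<1/4$, and Step 3 applies.

**Step 7: scaling.** Set $f_\ell(x):=\Lambda\lambda^2F_\ell(x/\lambda)$ with $\lambda:=32\sqrt\epsilon/\Lambda$. This multiplies all Hessians by $\Lambda$. The gap is at most $2048J\epsilon/\Lambda\le\Delta_0$, and the bound of Step 3 becomes $\|\nabla f\|\ge2\sqrt\epsilon$. ∎

## Appendix D. The complexity theorems

### Proof of Theorem 2

For the upper bounds, apply Corollary 1 with the bounds $R_X,M_X,S_X$ and accuracy $\epsilon/3$, and use Markov's inequality. Gradient descent supplies the alternative coefficient $NL$.

For the lower bounds, take a nonnegative array in the unit ball of $X$ with $\mathsf R=z>0$, and divide it by $z$ to obtain $w$. Every convex combination of relabelings of $w$ has gauge at most $1/z$. The problems of Proposition 1 therefore satisfy Assumptions 1–4 when
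$$\Lambda=C^{-1}\min\{L,\ \delta_1/\sqrt n,\ z/N\}.$$
Since $z\le R_X\le m\sqrt n\,\delta_1$, the middle term can be dropped. Lemma 5 absorbs the rounding in $J$ and covers the case $J=0$. We obtain the lower bound
$$\Omega\Big(N+\min\{NL,z\}\frac{\Delta_0}\epsilon\Big).\tag{9}$$
For oblivious algorithms, take $z=R_X$. For arbitrary algorithms, Lemma 2 allows both $z=S_X$ and $z=M_X/2$.

It remains to obtain $H$. Apply Proposition 1 to the constant array of shape $n\times1$, which is balanced, and copy each function $m$ times. The residual array is then zero. Together with Lemma 5, this gives the bound $\Omega(\min\{nL,\sqrt n\delta_1\}\Delta_0/\epsilon)$ for every algorithm. The shape $1\times1$, copied $N$ times, gives $\Omega(L\Delta_0/\epsilon)$ with all similarity constants zero.

Finally,
$$\min\{NL,H+z\}\le L+\min\{nL,\sqrt n\delta_1\}+\min\{NL,z\},$$
so the largest of these lower bounds is $\Omega(\Phi(z))$. ∎

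### Proof of Corollary 2

**(a)** The inequalities (2) also hold for $R_X,M_X,S_X$, which bounds $G_X$. Moreover $\Phi(R_X)\le G_X\Phi(\Gamma_X)$. For the stated parameters, $H=R_X/m\le\Gamma_X$, $NL=R_X$ and $N\le\Gamma_X\Delta_0/\epsilon$. Theorem 2 then gives the reverse inequality.

**(b)** Take a nonnegative maximizer of $\mathsf R$, sort its entries as $a_1\ge\dots\ge a_N$, and write them into the array column by column. The row maxima are $a_1,\dots,a_n$, so $\sum_{l\le n}a_l^2\le S_X^2$.

Each entry is at least as large as every entry of the next column. Thus every row has squared norm at least $\frac1n\sum_{l>n}a_l^2$, which gives $\sum_{l>n}a_l^2\le M_X^2$. Hence $R_X^2\le2\Gamma_X^2$.

**(c)** On the normalized $L_u$ ball of $\mathbb R^m$, the largest $\ell_2$ norm is $m^{1/\bar u}$. For every $q\ge u$, the largest $\ell_q$ norm is $m^{1/u}$. On the normalized $L_p$ ball of $\mathbb R^n$, the largest $\ell_2$ and $\ell_1$ norms are $n^{1/\bar p}$ and $n$. The three formulas follow.

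For finite $u$, take $q=\max\{2,u\}$. Then $S_q\le S_X$, and the first bound of Corollary 1 applies. ∎

### Proof of Theorem 3

Let $a:=1/\|e_1\|_X$ and $b:=\sqrt N/\|\mathbf 1\|_X$, and take any $w\ge0$ in the unit ball. Monotonicity and transitivity give $\|w\|_\infty\le a$. Averaging $w$ over the group gives the vector $(\|w\|_1/N)\mathbf 1$, so $\|w\|_1\le\sqrt Nb$. Hence
$$\|w\|_2^2\le\sqrt N\,ab,\qquad\text{and so}\qquad R_X\le N^{1/4}\max\{a,b\}.$$
Corollary 1 and gradient descent give
$$Q_{\rm obl}\lesssim N+\min\{NL,\ L+R_X\}\frac{\Delta_0}\epsilon.$$

Now apply Proposition 1 with shape $1\times N$ to $e_1$ and to $\mathbf 1/\sqrt N$. Both are balanced, since there is only one row. All their relabelings have $X$-norm $1/a$ and $1/b$, respectively. The argument for (9), together with the $1\times1$ instance, yields
$$Q_{\rm ad}\gtrsim N+\big(L+\min\{NL,\max\{a,b\}\}\big)\frac{\Delta_0}\epsilon .$$
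This proves the upper bound on the ratio.

For attainment, arrange the components in a square array and use (4) with $(p,u)=(1,\infty)$. Then $R_X=N^{3/4}\delta$ and $\Gamma_X=N^{1/2}\delta$. Take $L=R_X/N$ and $\epsilon\le\Gamma_X\Delta_0/(5N)$. Property 3 of Proposition 1 covers residuals measured from $\nabla f$, so $Q_{\rm obl}\gtrsim R_X\Delta_0/\epsilon$.

Conversely, for any problem in this class, the deviation of a group is at most the mean of the residuals in its row. Hence Assumption 3 holds with $N^{1/4}\delta_1\le S_X$, and the within-group residual array has gauge at most $2$. Corollary 1, applied to the square array, gives $Q_{\rm ad}\lesssim\Gamma_X\log^{3/2}(eN)\Delta_0/\epsilon$. ∎
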